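\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{mydef}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\piInfL}[1]{\pi_{\min}^L(#1)}
\newcommand{\piInfU}[1]{\pi_{\min}^U(#1)}
\newcommand{\piSupL}[1]{\pi_{\max}^L(#1)}
\newcommand{\piSupU}[1]{\pi_{\max}^U(#1)}

\title{A Short Convergence Proof for Adversarial Robustness Bounds\\
in Gaussian Process Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Blaas et al.\ for Gaussian Process
Classification (GPC). It states that, for a suitable partition of the latent
space, their bounds on the least and greatest class probability over an input
region are accurate to within $\epsilon$ on every sufficiently small region. We
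give a short proof. All the Gaussian densities associated with a region lie
between two explicit curves, and the error of the bounds is at most the area
between these curves plus the largest increment of the likelihood on a cell of the
partition. The argument needs no cell-by-cell estimates or limits, and treats the
minimum and the maximum together. It also shows that regions of side length
proportional to $\epsilon$ are small enough.
\end{abstract}

\section{INTRODUCTION}
To certify a classifier against adversarial examples, one must control its output
on a whole set $T$ of inputs. For GPC models, \citet{blaas2020} do so by branch and
bound. They cut the latent space into $N$ cells, bound the Gaussian mass of each
cell over an input region, and add up the results with weights given by the
likelihood. Their main result (Theorem~1 there) says that these bounds become
$\epsilon$-accurate on small regions, which is why the algorithm terminates.

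The obstacle in proving this is that each cell is optimised separately, so a single
bound involves $N$ different Gaussians. In this work we avoid comparing them. We
place one curve below all of their densities and one curve above. Since the curves
are the same for every cell, the sum over cells becomes a single integral, and all
that is left is to compute two areas.

Our contributions are as follows:
\begin{itemize}
\item We give a self-contained proof of the convergence theorem from one pointwise
inequality between densities.
\item The same argument yields an explicit error bound in which the number of cells
does not appear, and hence an explicit region size and a count of the regions
explored.
\end{itemize}

\paragraph{Related Work}
The proof of \citet{blaas2020} fixes a test point and a minimiser for each cell. A
six-step chain of rearrangements and inequalities then bounds the error by $1/N$
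plus $N$ differences of Gaussian integrals, each of which tends to zero with the
region. The region size is thus chosen after $N$ and is not explicit. Its
uniformity over $T$, and the passage to the closed-form relaxation used in the
algorithm, need further (routine) arguments. Our proof replaces all of these steps.
The journal version \citep{patane2022} also proves the theorem from a
discretisation by levels of the likelihood; to our knowledge it follows the same
lines, and no simpler proof has appeared. \citet{tang2026} prove convergence of a
branch and bound scheme for the posterior mean, a problem in which no integral over
the latent space arises.

We keep from \citet{blaas2020} the idea of cutting the latent space at equally
spaced values of the likelihood. Enclosing a family of densities between two
functions is the standard device of \emph{bracketing} \citep{vaart1996}, applied to
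Gaussian families by, e.g., \citet{genovese2000}; see also \citet{nielsen2018}, who
bound total variation distances with envelopes of densities. Up to scaling, our two
curves are the lower and upper membership functions of a Gaussian with uncertain
mean in type-2 fuzzy logic \citep{liang2000}. What we add is the observation that
one such bracket proves the theorem.

\section{BINARY CLASSIFICATION WITH GAUSSIAN PROCESSES}
We work in the setting of \citet{blaas2020}. Let $T\subseteq\mathbb{R}^d$ be
non-empty and compact. At $x\in T$, the approximate posterior of the latent variable
has Gaussian density $\mathcal{N}(f\,|\,\theta(x))$, where
$\theta(x)=(\mu(x),\Sigma(x))$ consists of the mean and the variance $\Sigma(x)>0$.
The probability of the first class is
\[
\pi(x)=\int \sigma(f)\,\mathcal{N}(f\,|\,\theta(x))\,df ,
\]
where the likelihood $\sigma:\mathbb{R}\to[0,1]$ is continuous and non-decreasing.
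We write $\sigma(\pm\infty)$ for its limits. Integrals without a domain are over
$\mathbb{R}$.

\section{ADVERSARIAL ROBUSTNESS BOUNDS}\label{sec:bounds}
In this section we define the quantities that the theorem is about. A \emph{region}
is a non-empty set $R\subseteq T$, and its \emph{side length} is its
$L_\infty$-diameter. Passing to the closure, we may take $R$ to be compact. Each
region comes with a box of means and variances,
\begin{equation}\label{eq:box}
B_R=[\mu^L_R,\mu^U_R]\times[\Sigma^L_R,\Sigma^U_R]\ \supseteq\ \theta(R).
\end{equation}
Let $\mathcal{S}=\{S_1,\dots,S_N\}$ be a partition of $\mathbb{R}$ into intervals,
called \emph{cells}, with endpoints $a_i\le b_i$. Its \emph{mesh} is
$\eta=\max_i\,(\sigma(b_i)-\sigma(a_i))$.

\begin{mydef}[Bounds on a Region]\label{def:bounds}
Suppose that $\Sigma^L_R>0$. For points $\bar x,\bar x'\in R$ and parameters
$\theta_i,\theta_i'\in B_R$, set
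\begin{align*}
\piInfL{R}&=\sum_{i=1}^N\sigma(a_i)\int_{S_i}\mathcal{N}(f\,|\,\theta_i)\,df,
&\piInfU{R}&=\pi(\bar x),\\
\piSupU{R}&=\sum_{i=1}^N\sigma(b_i)\int_{S_i}\mathcal{N}(f\,|\,\theta_i')\,df,
&\piSupL{R}&=\pi(\bar x').
\end{align*}
\end{mydef}

\citet{blaas2020} choose $\theta_i$ to minimise, and $\theta_i'$ to maximise, the
Gaussian mass of $S_i$. They optimise either over $\theta(R)$ (their Proposition~1,
the case treated in their convergence proof) or over $B_R$ (their Proposition~2,
the case used in their algorithm). We allow \emph{any} parameters in $B_R$, so we
cover both cases without using either proposition.

\begin{mydef}[Shrinking Boxes]\label{def:shrink}
The boxes $B_R$ \emph{shrink} if for every $\delta>0$ there is $r>0$ such that both
sides of $B_R$ have length at most $\delta$ whenever $R$ has side length less than
$r$.
\end{mydef}

If $\mu$ and $\Sigma$ are $K$-Lipschitz for the $L_\infty$-norm, with $K>0$, then
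the smallest boxes satisfying Eqn~\eqref{eq:box} shrink, with $r=\delta/K$.

\section{CONVERGENCE FOR BINARY CLASSIFICATION}
In this section we state the error bound and the convergence theorem. The
Supplementary Material contains the complete proofs.

\paragraph{Outline of Approach}
Think of the means in $B_R$ as filling a strip of width $w$. A wide bell curve with
a flat strip of width $w$ inserted at its peak lies above every density with
parameters in $B_R$. A narrow bell curve with its central strip of width $w$ cut
out lies below every such density. Each of the four bounds integrates the
likelihood, rounded by at most $\eta$, against a function between these two curves.
So the bounds differ by at most $\eta$ plus the area between the curves.

\paragraph{Error of the Bounds}
Computing this area gives the following estimate.

\begin{proposition}\label{prop:gap}
Let $\mathcal{S}$ have mesh $\eta$ and let $\Sigma^L_R>0$. Then any two of the four
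numbers in Definition~\ref{def:bounds} differ by at most
\[
\eta+\frac{\mu^U_R-\mu^L_R}{\sqrt{\Sigma^L_R}}
+\frac{\Sigma^U_R-\Sigma^L_R}{\Sigma^L_R}.
\]
\end{proposition}

The first term depends only on the partition and the other two only on the box.
Making them small gives the theorem of \citet{blaas2020}, with explicit constants.

\begin{theorem}\label{th:main}
Let $\mu$ and $\Sigma$ be $K$-Lipschitz on $T$. Let the $B_R$ be the smallest boxes
satisfying Eqn~\eqref{eq:box}, or any other shrinking boxes. Then for every
$\epsilon>0$ there are a partition $\mathcal{S}$ and $r>0$ such that
\[
|\piInfU{R}-\piInfL{R}|\le\epsilon
\qquad\text{and}\qquad
|\piSupU{R}-\piSupL{R}|\le\epsilon
\]
for all regions $R\subseteq T$ of side length less than $r$. For $\epsilon\le1$, at
most $\lceil 2/\epsilon\rceil$ cells are needed, and with the smallest boxes one can
take
\[
r=\frac{\epsilon}{8K}\min\{\Sigma_0,\sqrt{\Sigma_0}\},
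\qquad\text{where }\Sigma_0=\min_{x\in T}\Sigma(x).
\]
\end{theorem}

\paragraph{Branch and Bound Algorithm}
Let $T$ be an axis-parallel hyper-rectangle of side length $\ell$. To bound
$\min_T\pi$, the algorithm maintains a cover of $T$ by regions, starting from
$\{T\}$, and splits a region $R$ only if $\piInfU{R}-\piInfL{R}>\epsilon$. We take
each split to bisect a longest edge. The $\theta_i$ are the minimisers described in
Section~\ref{sec:bounds}, and we use the trivial bound $\piInfL{R}=0$ if
$\Sigma^L_R\le0$. The usual counting argument for branch and bound
\citep{balakrishnan1991} then gives the following.

\begin{corollary}\label{cor:bnb}
With $\mathcal{S}$ and $r$ as in Theorem~\ref{th:main}, fewer than
$2\max\{1,2\ell/r\}^d$ regions are created, in whatever order they are split. Once
no region can be split, the numbers $\min_R\piInfL{R}$ and $\min_R\piInfU{R}$, taken
over the cover, enclose $\min_T\pi$ and differ by at most $\epsilon$.
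\end{corollary}

\paragraph{Computational Complexity}
Fix the model and $T$, and suppose that the sides of $B_R$ are at most a constant
times the side length of $R$. Then the proof of Theorem~\ref{th:main} gives $r$
proportional to $\epsilon$. Hence $\mathcal{O}(\epsilon^{-d})$ regions suffice, each
requiring one box, one evaluation of $\pi$ and $\mathcal{O}(\epsilon^{-1})$ Gaussian
masses.

\section{CONCLUSION}
We derived the convergence theorem for GPC robustness bounds from the area between
two bell-shaped curves, obtaining explicit constants along the way. Like the
original theorem, our result concerns binary classification. We make no claim about
the multiclass relaxation of \citet{blaas2020}.

\clearpage
\appendix
\section*{Supplementary Material}
Section~\ref{app:proofs} contains the whole proof of the convergence theorem.
Section~\ref{app:bnb} proves Corollary~\ref{cor:bnb}, and Section~\ref{app:hyp}
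comments on the hypotheses.

\section{PROOFS FOR BINARY CLASSIFICATION}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
Write $B_R=[c-\frac w2,c+\frac w2]\times[s^2,t^2]$ with $0<s\le t$. Let $\varphi$ be
the standard normal density and $u_+=\max\{u,0\}$. Since
$\mathcal{N}(f\,|\,m,v)=\varphi(|f-m|/\sqrt v)/\sqrt v$ and $\varphi$ decreases on
$[0,\infty)$, every $\theta\in B_R$ satisfies
\begin{equation}\label{eq:bracket}
g(f):=\frac1t\,\varphi\!\left(\frac{|f-c|+\frac w2}{s}\right)
\ \le\ \mathcal{N}(f\,|\,\theta)\ \le\
\frac1s\,\varphi\!\left(\frac{(|f-c|-\frac w2)_+}{t}\right)=:h(f).
\end{equation}
The graph of $h$ is a bell of area $t/s$ and height $\varphi(0)/s$, with a flat
strip of width $w$ inserted at its peak. The graph of $g$ is a bell of area $s/t$
and height $\varphi(0)/t$, with its central strip of width $w$ removed. Both heights
are less than $1/(2s)$, so
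\begin{equation}\label{eq:areas}
\int h\le\frac ts+\frac{w}{2s},\qquad \int g\ge\frac st-\frac{w}{2s}.
\end{equation}

Let $\sigma^L\le\sigma\le\sigma^U$ be the step functions equal to $\sigma(a_i)$ and
$\sigma(b_i)$, respectively, on $S_i$. Each of the four numbers is the integral of
$\sigma^L$, $\sigma$ or $\sigma^U$ against a function that, on each cell, equals
$\mathcal{N}(\cdot\,|\,\theta)$ for some $\theta\in B_R$. By Eqn~\eqref{eq:bracket},
all four lie in the interval $[\int\sigma^Lg,\ \int\sigma^Uh]$. Its length is
\begin{align*}
\int(\sigma^U-\sigma^L)\,g+\int\sigma^U(h-g)
&\le\eta+\int(h-g)
&&\text{(as $\textstyle\int g\le1$ and $\sigma^U\le1$)}\\
&\le\eta+\frac ws+\frac{t^2-s^2}{s^2}
&&\text{(by Eqn~\eqref{eq:areas} and $s\le t$).}\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
We may assume that $\epsilon\le1$. Let $n=\lceil2/\epsilon\rceil$. For each of the
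values $\frac1n,\dots,\frac{n-1}n$ that $\sigma$ attains, cut $\mathbb{R}$ at one
point where it does so. This gives at most $n$ cells. As $\sigma$ is continuous and
monotone, none of these $n-1$ values lies strictly between $\sigma(a_i)$ and
$\sigma(b_i)$, so $\eta\le1/n\le\epsilon/2$.

Since $T$ is compact, $\Sigma_0>0$. Put
$\delta=\frac\epsilon8\min\{\Sigma_0,\sqrt{\Sigma_0}\}$ and take $r$ from
Definition~\ref{def:shrink}; for the smallest boxes, $r=\delta/K$. If $R$ has side
length less than $r$, then $\Sigma^L_R\ge\Sigma_0-\delta\ge\Sigma_0/2$, and
Proposition~\ref{prop:gap} bounds both differences by
\[
\frac\epsilon2+\frac{\sqrt2\,\delta}{\sqrt{\Sigma_0}}+\frac{2\delta}{\Sigma_0}
\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon.\qedhere
\]
\end{proof}

\section{PROOF OF COROLLARY~\ref{cor:bnb}}\label{app:bnb}
\begin{proof}
Let $k\ge0$ be the least integer with $2^{-k}\ell<r$, so that
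$2^k\le\max\{1,2\ell/r\}$. Any $d$ successive bisections of a longest edge at least
halve the side length. By Theorem~\ref{th:main}, no region at depth $dk$ is split,
so the binary tree of regions has fewer than $2^{dk+1}$ nodes.

For $x\in R$, the minimality of the $\theta_i$ gives
$\piInfL{R}\le\int\sigma^L(f)\,\mathcal{N}(f\,|\,\theta(x))\,df\le\pi(x)$, while
$\piInfU{R}$ is a value of $\pi$ on $T$. Hence the two minima enclose $\min_T\pi$.
When no region can be split, the region with the least lower bound has an upper bound
at most $\epsilon$ larger, which proves the last claim.
\end{proof}

\section{DETAILS ON THE HYPOTHESES}\label{app:hyp}
We have spelt out two conditions that are implicit in \citet{blaas2020}. Neither can
simply be omitted.

\paragraph{Positive Variance}
The Gaussian densities in the original bounds presuppose $\Sigma>0$. If point masses
are allowed instead, the conclusion fails. Take $T=[0,1]$, $\mu(x)=x$,
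$\Sigma\equiv0$ and the logistic $\sigma$. If $T$ lies in one cell, then
$\piInfL{R}\le\sigma(0)$ for every $R$, whereas $\pi(1)=\sigma(1)>\sigma(0)$.
Otherwise there are arbitrarily short intervals $R\subseteq T$ that meet two cells.
On such an $R$ the least mass of every cell is $0$, so $\piInfL{R}=0$, whereas
$\pi\ge1/2$.

\paragraph{Choice of Boxes}
The original proof optimises over $\theta(R)$, which lies in the smallest box. That
case of Theorem~\ref{th:main} needs no condition on boxes beyond the Lipschitz
hypothesis. Larger boxes cannot be arbitrary: if $B_R=B_T$ for every $R$, then
minimising over $B_R$ gives $\piInfL{R}\le\min_T\pi$, and the conclusion fails
unless $\pi$ is constant. However, any valid boxes, including those obtained by
linear and quadratic programming in \citet{blaas2020}, can be made to shrink. For a
region $R$ of side length $\rho$ and any $x\in R$, intersect $B_R$ with
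$\theta(x)+[-K\rho,K\rho]^2$.

\end{document}
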